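# Edgeworth expansions and exact rates for $L^p$ functionals of weighted CUSUM processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the leading error term in the limit theorem for $L^p$ functionals, $1\le p<\infty$, of the weighted CUSUM process of a nonlinear time series. For light weights the distribution function has an Edgeworth expansion whose first correction is of order $1/N$. No Cramér condition is needed, and the functional need not be smooth. For heavier weights the rate changes, and we give the leading term explicitly. When the long run variance is estimated, the rates persist up to an arbitrarily small loss in the exponent.

## 1. Distributions of $L^p$ functionals of cumulative sum processes

Consider observations $X_i=\mu_i+\epsilon_i$, $1\le i\le N$, with centered errors, and the problem of testing
$$H_0:\ \mu_1=\dots=\mu_N$$
against a shift in the mean at an unknown time. The usual tests (cf. Csörgő and Horváth, 1997) are built from the cumulative sum (CUSUM) process
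$$Z_N(t)=N^{-1/2}\Big(\sum_{i=1}^{k(t)}X_i-\frac{k(t)}N\sum_{i=1}^NX_i\Big),\qquad k(t)=\lfloor (N+1)t\rfloor,\quad 0<t<1 .$$
All results below are under $H_0$. Let $v=v(t)=t(1-t)$, let $\sigma^2$ be the long run variance of the errors, and let $B$ be a Brownian bridge. Horváth and Rice (2020) showed that
$$T_N=\frac1{\sigma^p}\int_0^1\frac{|Z_N(t)|^p}{v(t)^\kappa}\,dt\ \stackrel{\mathcal D}{\to}\ T=\int_0^1\frac{|B(t)|^p}{v(t)^\kappa}\,dt$$
for $p\ge1$ and $\kappa<1+p/2$, the whole range in which $T$ is finite. Their reason for preferring integrals to suprema is that integrals converge faster for empirical processes, but they give no rate for $T_N$. We determine this rate.

For suprema the error is of order $N^{-1/2}$ already for independent normal errors (cf. Siegmund, 1985). Couplings, including the optimal ones of Berkes et al. (2014), cannot give a smaller error for any functional. Rates for integral functionals of random walks with independent steps go back to Sawyer (1972) and Borisov (1976). Rates of order $1/N$, or expansions, are known for independent observations and quadratic or sufficiently smooth functionals; see Götze (1984, 1985), Bakirov (1995) and Bentkus and Götze (1996).

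Under dependence, the bounds of Jirak (2016, 2018) on the line and in Hilbert spaces, of Bigot (2024) in Banach spaces, and of Coutin et al. (2026) in Donsker's theorem are of order $N^{-1/2}$ at best. The expansions of distribution functions in Götze and Hipp (1983) and Lahiri (2010) require a conditional Cramér condition. To our knowledge, no published result gives a rate beyond $N^{-1/2}$ for $T_N$ with nonlinear time series errors. Besides the dependence, one must deal with the singularities of $|x|^p$ and of the weight, and with errors that may be discrete.

We consider decomposable Bernoulli shifts. Write $\gamma_j=E\epsilon_0\epsilon_j$ and $S_k=\epsilon_1+\dots+\epsilon_k$.

**Assumption 1.1.** $\epsilon_i=g(\eta_i,\eta_{i-1},\dots)$, where $g$ is measurable and the $\eta_i$ are independent and identically distributed. Moreover $E\epsilon_0=0$, $E|\epsilon_0|^\nu<\infty$,
$$\|\epsilon_0-E(\epsilon_0\mid\eta_0,\dots,\eta_{-k})\|_\nu=O(k^{-\nu}),\qquad\text{and}\qquad \sigma^2=\sum_{j\in\mathbb Z}\gamma_j>0 .$$

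We take $\nu$ large and do not try to optimize it. The assumption covers, for example, stationary ARMA and GARCH sequences with enough moments and $\sigma>0$.

Three parameters of the errors enter the expansion:
$$\lambda=\frac1{\sigma^2}\sum_{j\ge1}j\gamma_j,\qquad \chi_r=\frac1{\sigma^r}\sum_{j_2,\dots,j_r\in\mathbb Z}\operatorname{cum}(\epsilon_0,\epsilon_{j_2},\dots,\epsilon_{j_r}),\quad r=3,4 .$$
Let $\mathcal N$ be standard normal, $b(p)=E|\mathcal N|^p$, and
$$\mathfrak m(t)=p\,b(p)\Big\{-\frac{1-4v}4-(1-v)\lambda+\frac{(p-2)(1-3v)}{24}\chi_4+\frac{(p-2)(p-4)(1-4v)}{72}\chi_3^2\Big\}.$$
We also put
$$\beta=1+p/2-\kappa,\qquad \alpha=\min(\beta,1),\qquad H(x)=P\{T\le x\}.$$
We show in Lemma 2.5 that $H$ has bounded derivatives of all orders.

**Theorem 1.1.** *Let $p\ge1$ and $\kappa<p/2$. There are $\nu<\infty$, $\delta>0$ and bounded continuous functions $G_0,\dots,G_3$, all depending only on $p$ and $\kappa$, such that under Assumption 1.1*
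$$\sup_x\Big|P\{T_N\le x\}-H(x)-\frac{G(x)}N\Big|=O(N^{-1-\delta}),\qquad G=G_0+\lambda G_1+\chi_4G_2+\chi_3^2G_3 .$$
*Moreover,*
$$\lim_{y\to\infty}\int_0^yG(x)\,dx=-\int_0^1\mathfrak m(t)v(t)^{\beta-2}dt. \tag{1.1}$$

Thus the error is $O(1/N)$ for every $p\ge1$, including $p=1$ and lattice valued errors. Two error sequences with the same $\lambda$, $\chi_4$ and $\chi_3^2$ give null distributions within $O(N^{-1-\delta})$ of each other.

The weight with $\kappa=p/2$ standardizes the CUSUM process. From this value on, the two ends of the sample determine the rate.

**Theorem 1.2.** *For each pair $(p,\kappa)$ below there are $\nu<\infty$ and $\delta>0$ such that, under Assumption 1.1, the following hold uniformly in $x$.*

*(i) If $p>1$ and $\kappa=p/2$, then*
$$P\{T_N\le x\}=H(x)-2\mathfrak m(0)\frac{\log N}{N}H'(x)+O(1/N).$$

*(ii) If $p\ge1$ and $p/2<\kappa<1+p/2$, then*
$$P\{T_N\le x\}=H(x)-\mathfrak d\,N^{-\beta}H'(x)+O(N^{-\beta-\delta}),$$
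*where*
$$\mathfrak d=2\int_0^\infty\big(E|S_{\lfloor y\rfloor}/\sigma|^p-b(p)y^{p/2}\big)y^{-\kappa}dy .$$

For independent normal errors, the right side of (1.1), $\mathfrak m(0)$ and $\mathfrak d$ are all nonzero. So the rates $1/N$, $(\log N)/N$ and $N^{-\beta}$ cannot be improved. One pair, $(p,\kappa)=(1,1/2)$, is not covered, and we call it *exceptional*. For it we obtain only the bound in the next theorem.

In practice $\sigma$ must be estimated. Let $\hat\gamma_j=N^{-1}\sum_{i=j+1}^N(X_i-\bar X)(X_{i-j}-\bar X)$. For a bandwidth $h$ and lag weights $|\mathfrak k_j|\le1$, which may depend on $N$, let
$$\hat\sigma^2=\hat\gamma_0+2\sum_{j=1}^h\mathfrak k_j\hat\gamma_j,\qquad \sigma_h^2=\gamma_0+2\sum_{j=1}^h\mathfrak k_j\gamma_j .$$
Put $\hat T_N=(\sigma/\hat\sigma)^pT_N$ if $\hat\sigma^2>0$, and $\hat T_N=0$ otherwise.

**Theorem 1.3.** *Let $p\ge1$, $\kappa<1+p/2$ and $\delta>0$. There are $a>0$ and $\nu<\infty$ such that, under Assumption 1.1, $\sup_x|P\{T_N\le x\}-H(x)|=O(N^{-\alpha+\delta})$ and, for $h\le N^{a/2}$,*
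$$\sup_x|P\{\hat T_N\le x\}-H(x)|=O\big(N^{-\alpha+\delta}+|\sigma_h^2-\sigma^2|\big).$$

For a flat top kernel with $h=\lfloor N^{a/2}\rfloor$ and large $\nu$, the bias $\sigma_h^2-\sigma^2$ is $O(1/N)$. The level of the resulting test is then accurate to $O(N^{-1+\delta})$ whenever $\kappa\le p/2$.

The proofs rest on two ideas. First, over a short stretch of the sample $T_N$ is nearly linear in the area under the path, and stationarity makes this area oscillate even when the sum over the stretch is fixed. This replaces Cramér's condition (Lemma 2.3). Second, we expand $T_N$ around a smoothed Monte Carlo approximation of itself, so that $|x|^p$ enters only at a bounded number of time points (Lemma 2.4).

Three tools are borrowed. The cumulant form of Stein's identity follows Barbour (1986) and Rinott and Rotar (2003). Conditioning on part of the innovations follows Götze and Hipp (1983) and Jirak (2016). Obtaining an expansion by comparing sample sizes is an idea of Götze (1985).

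## 2. Proofs

We assume $\sigma=1$. Throughout, $M$ is a large integer and $M\le N\le2M$, with $M=N$ when only one sample size is involved. Let $m=\lceil M^a\rceil$.

We write $x\lesssim y$, or $x=\mathcal O(y)$, if $|x|\le Cm^Dy$. Here $C$ does not depend on $M$, $N$ or the running variables, and **the exponent $D$ depends neither on $a$ nor on the law of the errors**. In particular $\log N\lesssim1$. We choose $a>0$ after all other exponents, as small as needed, and we choose $\nu$ last. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. The imaginary unit is $\mathrm i$, and $\langle x\rangle$ is the fractional part of $x$.

We first simplify the errors. Replace $\epsilon_i$ by $E(\epsilon_i\mid\eta_i,\dots,\eta_{i-\lfloor m/2\rfloor})$, truncate at $m/4$, center, and rescale to long run variance 1. Under Assumption 1.1, a cumulant of order at most four whose indices have range $j$ is $O(j^{-\nu})$, as one sees by decoupling at the largest gap. So for large $\nu$ the replacement changes $\epsilon_i$ by $O(N^{-10})$ in $L^{4p}$, and changes $\lambda,\chi_3,\chi_4$ by $O(N^{-10})$. In Lemmas 2.1–2.4 we therefore assume that the stationary errors satisfy
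$$\epsilon_i\text{ is a function of }\eta_i,\dots,\eta_{i-\lfloor m/2\rfloor},\qquad E\epsilon_i=0,\qquad|\epsilon_i|\le m,\qquad\sigma=1. \tag{2.1}$$

For Theorem 1.3 we carry along a second sequence $U_i=g_1(\eta_i,\dots,\eta_{i-m+1})$ with $EU_i=0$ and $|U_i|\le m^4$, and we put $R=N^{-1}\sum_{i\le N}U_i$. For the other theorems $U_i=0$.

Let $Y(t)=B(t)/v^{1/2}$ and
$$Y_N(t)=\frac{Z_N(t)}{v^{1/2}}=\sum_{i=1}^Nc_i(t)\epsilon_i,\qquad c_i(t)=\frac{1\{i\le k(t)\}-k(t)/N}{(Nv)^{1/2}},$$
so that $T_N=\int_0^1|Y_N|^pv^{\beta-1}dt$. With $i_*=\min(i,N+1-i)$ we have
$$\sum_ic_i=0,\quad\sum_ic_i^2\le C,\quad\sum_i|c_i|\le C(Nv)^{1/2},\quad|c_i|\le C\min\{(Nv)^{-1/2},i_*^{-1/2}\}. \tag{2.2}$$

Let $\mathcal E$ be the event that $|R|\le m^5N^{-1/2}$ and $|S_j-S_i|\le m^2(j-i)^{1/2}$ for all $0\le i<j\le N$. Hoeffding's inequality, applied along residue classes modulo $m$, shows that $P(\mathcal E^c)$ is negligible. On $\mathcal E$ we have $\sup_t|Y_N(t)|\le m^3$. It follows that the replacement leading to (2.1) changes $T_N$ by $O(N^{-9})$ in $L^1$.

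Our first lemma is an expansion for smooth functions. Fix a seminorm $\|\cdot\|$ on $\mathbb R^d$ and vectors $\mathbf x_1,\dots,\mathbf x_N$. Let $\mathbf S=\sum\mathbf x_i\epsilon_i$, let $\mathbf Y$ be a centered normal vector, and define
$$K_2=\frac12\sum_{l,l'}(\operatorname{cov}\mathbf S-\operatorname{cov}\mathbf Y)_{ll'}\partial_l\partial_{l'},\qquad K_r=\frac1{r!}\sum_{i_1,\dots,i_r}\operatorname{cum}(\epsilon_{i_1},\dots,\epsilon_{i_r})\partial_{\mathbf x_{i_1}}\!\cdots\partial_{\mathbf x_{i_r}},\quad r=3,4.$$
An operator has *size* at most $w$ if it is a sum of terms $c\,\partial_{\mathbf y_1}\cdots\partial_{\mathbf y_r}$ for which the numbers $|c|\prod\|\mathbf y_l\|$ add up to at most $w$.

**Lemma 2.1.** *Let $s\ge1$ and $\omega\le1$. Suppose that $\max\|\mathbf x_i\|\le\omega$, $\sum\|\mathbf x_i\|^2\lesssim s$, and $K_2$ has size $\mathcal O(s\omega^2)$. If $|\partial_{\mathbf y_1}\cdots\partial_{\mathbf y_r}f|\lesssim\prod\|\mathbf y_l\|$ for $0\le r\le11$, then, uniformly in $d$,*
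$$Ef(\mathbf S)=E(1+K_3)f(\mathbf Y)+\mathcal O(s^2\omega^2), \tag{2.3}$$
$$Ef(\mathbf S)=E(1+K_2+K_3+K_4+\tfrac12K_3^2)f(\mathbf Y)+\mathcal O(s^3\omega^3). \tag{2.4}$$

*Proof.* Fix $i$, and let $I_r=\{1\le j\le N:|j-i|\le rm\}$. For a function $F$ of $\epsilon=(\epsilon_1,\dots,\epsilon_N)$, let $[F]_q$ be the largest supremum norm of its partial derivatives of order $q$ in the variables of $I_4$.

Let $0\le q\le4$, and let $\xi\lesssim1$ be a function of $(\epsilon_j,\ j\in I_{4-q})$. We claim that there is a polynomial $P$ of degree less than $q$, not depending on $F$, such that
$$E\xi F(\epsilon)=EP(\partial)F(\epsilon)+\mathcal O([F]_q).$$
For $q=0$ take $P=0$. For $q\ge1$, let $\epsilon^\circ$ be $\epsilon$ with the coordinates in $I_{5-q}$ set to zero. It is independent of $\xi$, so
$$E\xi F(\epsilon)=E\xi\,EF(\epsilon)+E(\xi-E\xi)(F(\epsilon)-F(\epsilon^\circ)).$$
Expand $F(\epsilon^\circ)$ around $\epsilon$ with remainder $\mathcal O([F]_q)$. To each term of order $r\ge1$ apply the claim for $q-r$. This proves the claim by induction.

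Take $\xi=\epsilon_i$ and $q=4$. The choice $F(\epsilon)=e^{\mathrm i\theta\cdot\epsilon}$ gives $P(\mathrm i\theta)=E\epsilon_ie^{\mathrm i\theta\cdot\epsilon}/Ee^{\mathrm i\theta\cdot\epsilon}+O(|\theta|^4)$ as $\theta\to0$, which identifies $P$. Hence
$$E\epsilon_iF(\epsilon)=\sum_{r=1}^3\frac1{r!}\sum_{j_1,\dots,j_r}\operatorname{cum}(\epsilon_i,\epsilon_{j_1},\dots,\epsilon_{j_r})E\partial_{j_1}\cdots\partial_{j_r}F(\epsilon)+\mathcal O([F]_4).$$

Let $\mathbf S_w=w\mathbf S+(1-w^2)^{1/2}\mathbf Y$, with $\mathbf Y$ independent of $\mathbf S$. The last identity and Gaussian integration by parts give
$$\frac d{dw}Ef(\mathbf S_w)=\sum_{r=2}^4rw^{r-1}EK_rf(\mathbf S_w)+\mathcal O(s\omega^3). \tag{2.5}$$
The sizes of $K_3$ and $K_4$ are $\mathcal O(s\omega)$ and $\mathcal O(s\omega^2)$. So (2.5) first gives $Ef(\mathbf S_w)=Ef(\mathbf Y)+\mathcal O(s\omega)$. Applying this to the functions $K_rf$ in (2.5) gives
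$$Ef(\mathbf S_w)=E(1+w^3K_3)f(\mathbf Y)+\mathcal O(s^2\omega^2),$$
which contains (2.3). Using the second estimate for $K_3f$ and the first for $K_2f$ and $K_4f$ in (2.5) gives (2.4). ∎

Next we measure the effect of one innovation. Let $\Xi$ be the change in $\epsilon_0+\dots+\epsilon_{m-1}$ when $\eta_0$ is replaced by an independent copy. Then $|\Xi|\le2m^2$. The Efron–Stein inequality for $S_L$, with $L\to\infty$, gives $E\Xi^2\ge2$. Put
$$q(x)=\|e^{\mathrm ix\Xi}-1\|_2,\qquad\mathcal R(w)=\{x:q(x)\le w\}.$$
The function $q$ is even and subadditive, and
$$q(x)\ge|x|/2\qquad\text{if }|x|\le m^{-2}. \tag{2.6}$$
Therefore
$$\mathcal R(w)\text{ meets each interval of length }m^{-2}\text{ in a set of diameter at most }4w. \tag{2.7}$$
Summing over such intervals, we get
$$\int_{\mathcal R(w)\cap\{|x|\ge y\}}|x|^{-1-p}dx\lesssim w\,y^{-p}\qquad\text{if }y\ge m^{-3}. \tag{2.8}$$

**Lemma 2.2.** *Let $I\subset\{1,\dots,N\}$ be an interval of length $L\ge4m$, and let $\Theta=\sum_{i\in I}((x+iy)\epsilon_i+x'U_i)$ with nonrandom $x,y,x'$. For a fixed $A$, let $P$ be a polynomial in $(\epsilon_i,\ i\in I)$ of degree at most $A$, whose coefficients are functions of $(\epsilon_i,U_i,\ i\notin I)$ bounded by $N^A$. Then $EPe^{\mathrm i\Theta}$ is negligible, uniformly in each of the following cases:*

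*(i) $y=x'=0$ and $Lq(x)^2\ge m^2$;*

*(ii) $L|y|\le m^{-2}$ and $L^3y^2\ge m^2$.*

*Also, if the nonrandom coefficients $w_i$ equal $w\ne0$ on an interval of any length $L\ge1$, then for all $r\ge0$*
$$\sup_xP\Big\{\Big|\sum w_i\epsilon_i-x\Big|\le r\Big\}\le C(m/L)^{1/2}(r/|w|+m^2). \tag{2.9}$$

*Proof.* Let $Q=\lfloor L/(4m)\rfloor$ and $\mathcal J=\{\min I+2ml:0\le l<2Q\}$. Condition on all $\eta_j$ with $j\notin\mathcal J$. This fixes $(\epsilon_i,U_i)$ outside the blocks $[j,j+m)\subset I$, $j\in\mathcal J$, and makes these blocks independent.

Let $\Theta_j$ be the part of $\Theta$ from block $j$, and let $\phi_j$ be the conditional mean of $e^{\mathrm i\Theta_j}$. The $\phi_j$ depend on disjoint sets of innovations, so they are independent. By stationarity, the change in $\Theta_j$ when $\eta_j$ is resampled is distributed as $\Xi'+jy\Xi$, where $\Xi'$ does not depend on $j$. Hence
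$$E|\phi_j|^2=1-q_j^2/2,\qquad q_j=\|e^{\mathrm i(\Xi'+jy\Xi)}-1\|_2 .$$
Each monomial of $P$ involves at most $A$ blocks. Therefore, for some fixed $A'$,
$$|EPe^{\mathrm i\Theta}|\le CN^{A'}\exp\Big(-\frac14\sum_{j\in\mathcal J}q_j^2\Big).$$
In case (i), $q_j=q(x)$. In case (ii), the triangle inequality and (2.6) give
$$q_j+q_{j+2mQ}\ge q(2mQy)\ge L|y|/8,$$
whatever $x$ and $x'$ are. In both cases $\sum q_j^2\ge m/C$, which proves the first assertion.

For (2.9) we may assume $L\ge4m$ and $r\ge m^2|w|$. The same conditioning bounds the characteristic function of $\sum w_i\epsilon_i$ by $\exp(-Lw^2u^2/(Cm))$ for $|u|\le1/r$. Now use Esseen's inequality (cf. Petrov, 1995), valid for any random variable $W$:
$$\sup_xP\{|W-x|\le r\}\le Cr\int_{|u|\le1/r}|Ee^{\mathrm iuW}|\,du. \tag{2.10}$$
∎

**Lemma 2.3.** *There is $D_1$, depending only on $p$, such that*
$$|E\exp(\mathrm iuT_N(1+R))|\le CN^{-2}\qquad\text{if }m^{D_1}\le|u|\le N^{6/5}.$$

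*Proof.* Write $T_N=\sum_{k=1}^{N-1}w_k|Z[k]|^p$, where $Z[k]=N^{-1/2}(S_k-kS_N/N)$ and $w_k$ is the integral of $v^{-\kappa}$ over $\{t:k(t)=k\}$.

Let $A=\lceil4/a\rceil$. Take equally spaced integers $k_1<\dots<k_{4A}$ in $[N/4,N/2]$, with spacing of order $N$. The second differences $Z[k_{4l-3}]-2Z[k_{4l-2}]+Z[k_{4l-1}]$, $l\le A$, are independent, because $S_N$ cancels in them. By (2.9), each lies in $[-8/m,8/m]$ with probability at most $Cm^{-1/2}$. Thus
$$P\{\max_l|Z[k_l]|\le2/m\}\le CN^{-2}. \tag{2.11}$$

We now localize the vector $\mathbf L=(Z[k_1],\dots,Z[k_{4A}],S_N,R)$. Let $\psi(\mathbf x)=\prod_l(1-N^5|x_l|)_+$, and insert
$$1=\sum_{\mathbf l}\psi(\mathbf L-\mathbf l),\qquad\mathbf l=(z_1,\dots,z_{4A},s,r)\in N^{-5}\mathbb Z^{4A+2},$$
into the expectation. By (2.11), at a cost of $O(N^{-2})$ we may keep only those $\mathbf l$ with $1/m\le\max|z_l|\le m^3$, $|s|\le2m^2N^{1/2}$ and $|r|\le1/2$. Their number is polynomial in $N$.

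Fix such an $\mathbf l$. Choose $k_0$ among the $k_l$ so that the corresponding coordinate $z_0$ satisfies $|z_0|\ge1/m$. Put
$$L=\lfloor N|u|^{-3/5}\rfloor,\qquad\ell=L/N,\qquad I=(k_0,k_0+L].$$
On $\mathcal E\cap\{\psi(\mathbf L-\mathbf l)>0\}$ we have, up to errors $O(N^{-5})$,
$$Z[k]=\begin{cases}N^{-1/2}(S_k-ks/N),&k\le k_0,\\ z_0+N^{-1/2}(S_k-S_{k_0})-N^{-3/2}(k-k_0)s,&k\in I,\\ N^{-1/2}(s-\sum_{i=k+1}^N\epsilon_i-ks/N),&k>k_0+L.\end{cases}$$
The first and third expressions do not involve $(\epsilon_i,\ i\in I)$.

For $k\in I$ we have $|w_k-w_{k_0}|\le C\ell/N$, and $|Z[k]-z_0|\le Cm^2\ell^{1/2}\le|z_0|/m$ if $D_1$ is large. Expand $|\cdot|^p$ around $z_0$ to a sufficiently high fixed order. On the same event this gives
$$uT_N(1+R)=\Theta_0+y\sum_{i\in I}(i-k_0-L-1)\epsilon_i+P_0+O(N^{-3}).$$
Here $\Theta_0$ is a function of $(\epsilon_i,\ i\notin I)$, and
$$y=-u(1+r)\,p|z_0|^{p-1}\operatorname{sgn}(z_0)\,w_{k_0}N^{-1/2}$$
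is nonrandom. The term $P_0$ is a polynomial in $(\epsilon_i,\ i\in I)$ of fixed degree with polynomially bounded coefficients, and on the event $|P_0|\lesssim|u|\ell^2\le|u|^{-1/5}$. The power of $m$ in this bound does not depend on the order of the expansion, since the terms decrease geometrically.

For large $D_1$ we thus have $|P_0|\le1/m$. So we may replace $e^{\mathrm iP_0}$ by a Taylor polynomial $P$ of fixed degree, with error $O(N^{-3})$. These errors carry the weights $\psi(\mathbf L-\mathbf l)$, so their total is $O(N^{-3})$. The contribution of $\mathcal E^c$ is negligible.

Finally, $\psi$ is a characteristic function, so $\psi(\mathbf L-\mathbf l)$ is an average of exponentials $e^{\mathrm i\mathbf w\cdot(\mathbf L-\mathbf l)}$. In $\mathbf w\cdot\mathbf L$ the coefficients of $\epsilon_i$ and of $U_i$ are constant on $I$. Moreover,
$$L|y|\lesssim|u|^{2/5}N^{-1/2}\le N^{-1/50}\qquad\text{and}\qquad|u|^{1/5}\lesssim L^3y^2 .$$
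For large $D_1$ and small $a$, Lemma 2.2(ii) shows that every remaining term is negligible. ∎

We turn to small $u$. Let $V(y)=|y|^p\phi(y/m^3)$, where $\phi$ is smooth, even, compactly supported and equal to 1 on $[-1,1]$. Then $V$ and its Lipschitz constant are $\mathcal O(1)$, and
$$V(y)=\int\hat V(\zeta)e^{\mathrm i\zeta y}d\zeta,\qquad\hat V\text{ real and even},\qquad\hat V(\zeta)\lesssim(1+|\zeta|)^{-1-p}.$$
Put $\tau=M^{-3/4}$, $\pi(dt)=v^{\beta-1}1\{\tau\le t\le1-\tau\}\,dt$, and
$$T_N^*=\int V(Y_N)\,d\pi,\qquad T^*=\int V(Y)\,d\pi .$$

**Lemma 2.4.** *Let $\Phi(x)=x$, or $\Phi(x)=e^{\mathrm iux}$ with $|u|\le m^{D_1+1}$. If $(p,\kappa)$ is not exceptional, there is $c=c(p,\kappa)>0$ such that*
$$E\Phi(T_N^*)=E\Phi(T^*)+N^{-1}C_M(\Phi)+\mathcal O(N^{-\alpha-c}).$$
*The number $C_M(\Phi)$ is affine in $(\lambda,\chi_4,\chi_3^2)$. Its coefficients are $\mathcal O(M^{1-3\alpha/4})$ and depend neither on $N\in[M,2M]$ nor on the law of the errors. For the exceptional pair the same holds with any fixed $c<0$.*

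*Proof.* Let $z=M^{\alpha/200}$, $n=\lfloor M^{a_1}\rfloor$ and $J=\lceil4/a_1\rceil$. The exponent $a_1>0$ is chosen before $a$. It is so small that $n^{52}\le z$, and it will be reduced further in Step 4.

*Step 1: reduction to finitely many time points.* Let $|\pi|$ be the mass of $\pi$ and $\bar\pi=\pi/|\pi|$. Let $V_0$ be an even mollification of $V$ at scale $1/n$. Take $s_1,\dots,s_n$ independent with law $\bar\pi$, independent of the data, and put
$$F=\frac{|\pi|}n\sum_{l=1}^nV_0(Y_N(s_l)).$$
Since $V-V_0\lesssim1/n$, Hoeffding's inequality given the data yields $E|T_N^*-F|^J\lesssim n^{-J/2}\le CN^{-2}$. Expanding around $F$, we obtain
$$Ee^{\mathrm iuT_N^*}=\sum_{j<J}E\big[(T_N^*)^j\Psi_j\big]+\mathcal O(N^{-2}),\qquad\Psi_j=\frac{(\mathrm iu)^j}{j!}e^{\mathrm iuF}\sum_{k<J-j}\frac{(-\mathrm iuF)^k}{k!}.$$
The same holds with $Y$ in place of $Y_N$.

As a function of the $n$ sampled values, $\Psi=\Psi_j$ is even. With respect to the maximum norm, its derivative of order $r$ is at most $C_rm^{D(r+1)}n^r$, which is $\mathcal O(n^{2r})$ for small $a$. It suffices to treat one term $E[(T_N^*)^j\Psi]$. The case $\Phi(x)=x$ corresponds to $j=1$ and $\Psi=1$.

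Let $d=j+n$, $\mathbf Y_N=(Y_N(t_l))_{l\le d}$, $\mathbf Y=(Y(t_l))_{l\le d}$, and
$$f(\mathbf y)=\cos\Big(\sum_{l\le j}\zeta_ly_l\Big)\Psi(y_{j+1},\dots,y_d),\qquad\Delta=Ef(\mathbf Y_N)-Ef(\mathbf Y).$$
We must integrate $\Delta$ against the signed measure
$$|\pi|^j\prod_{l\le j}\hat V(\zeta_l)\,d\zeta_l\prod_{l\le d}\bar\pi(dt_l). \tag{2.12}$$
Up to a factor $\mathcal O(1)$, this is dominated by a probability measure $\mathbb Q$. Under $\mathbb Q$ all variables are independent, $t_l$ has law $\bar\pi$, and $\zeta_l$ has density proportional to $(1+|\zeta|)^{-1-p}$.

Write $v_l=v(t_l)$ and $k_l=k(t_l)$. Let $\mathfrak g$ be the smallest distance between two of the points $0,t_1,\dots,t_d,1$, and put
$$\rho=\min\{1,(N\mathfrak g)^{-1/2}\},\qquad\rho_1=\max_l(Nv_l)^{-1/2}.$$
An interval of length $x$ has $\bar\pi$-mass at most $Cx^\alpha$. Therefore
$$\mathbb Q\{\mathfrak g\le x\}\le Cn^2x^\alpha,\qquad\int\rho^2d\mathbb Q\lesssim n^2N^{-\alpha},\qquad\rho_1\le C\min(\rho,N^{-1/8}). \tag{2.13}$$

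We shall use Lemma 2.1 with $\mathbf x_i=(c_i(t_l))_{l\le d}$ and
$$\|\mathbf y\|=\Big|\sum_{l\le j}\zeta_ly_l\Big|+n^2\max_{l>j}|y_l| .$$
The function $f$ satisfies the derivative bounds of that lemma. Since $f$ is even, $EK_3f(\mathbf Y)=0$.

To compute $K_2$, write it as $\frac12\sum\Gamma_{ll'}(Nv_l)^{-1/2}(Nv_{l'})^{-1/2}\partial_l\partial_{l'}$. For finitely supported sequences,
$$\sum_{i,i'}\gamma_{i-i'}w_iw'_{i'}=\sum_iw_iw'_i-\sum_{r\ge1}\gamma_r\sum_i(w_{i+r}-w_i)(w'_{i+r}-w'_i).$$
Also $k_l/N=t_l+e_l/N$, where $e_l=t_l-\langle(N+1)t_l\rangle$. It follows that $\Gamma_{ll'}\lesssim1$ always. If $N\mathfrak g\ge2m$ and $t_l\le t_{l'}$, then
$$\Gamma_{ll'}=e_l(1-t_{l'})-t_le_{l'}-\lambda\big[(1-t_l)(1-t_{l'})+t_lt_{l'}+1\{l=l'\}\big]+O(1/N). \tag{2.14}$$

*Step 2: the region $\max|\zeta_l|\le z$.* Here $\|\mathbf y\|\le Jz\max|y_l|$. By (2.2), Lemma 2.1 applies with $\omega=Cz\rho_1$ and $s=z^2$. Thus
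$$\Delta=E(K_2+K_4+\tfrac12K_3^2)f(\mathbf Y)+\mathcal O(z^9\rho_1^3). \tag{2.15}$$

Each sequence $(c_i(t_l))_{i\le N}$ has a single jump. Hence, for $r=3,4$, the joint cumulant of $Y_N(t_{l_1}),\dots,Y_N(t_{l_r})$ equals
$$\prod_{k=1}^r(Nv_{l_k})^{-1/2}\Big\{N\chi_r\int_0^1\prod_{k=1}^r(1\{w\le t_{l_k}\}-t_{l_k})\,dw+\mathcal O(1)\Big\}.$$
Put $\mathbf x(w)=((1\{w\le t_l\}-t_l)v_l^{-1/2})_{l\le d}$ and $\mathcal D_r=\frac1{r!}\int_0^1\partial_{\mathbf x(w)}^r\,dw$. Then $N^{1-r/2}\mathcal D_r$ has size $\mathcal O((nz)^r\rho_1^{r-2})$, and $K_r-\chi_rN^{1-r/2}\mathcal D_r$ has size $\mathcal O((nz\rho_1)^r)$. So in (2.15) we may replace $K_4+\frac12K_3^2$ by $N^{-1}(\chi_4\mathcal D_4+\frac12\chi_3^2\mathcal D_3^2)$.

By (2.13), the remainder in (2.15) integrates to
$$\mathcal O(z^{10}N^{-\alpha-1/8}). \tag{2.16}$$
Within this error we may use (2.14), without its remainder, for all $t_1,\dots,t_d$. Indeed, the set $\{N\mathfrak g<2m\}$ has probability $\mathcal O(n^2N^{-\alpha})$, and the integrands on it are $\mathcal O(n^2z^2N^{-1/4})$.

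Within the same error we may replace $e_l$ by $t_l-1/2$. To see this, fix $l,l'$ and all variables except $t_l$. The difference $1/2-\langle(N+1)t_l\rangle$ has mean zero on each cell $\{t_l:k(t_l)=k\}$. Consider a cell that contains neither $\tau$ nor $1-\tau$, nor $t_{l'}$ if $l'\ne l$. Over this cell:

- $v_l$ and the density of $\bar\pi$ vary by a relative amount $O(\rho_1^2)$;
- the coefficient of $e_l$ in (2.14) varies by $O(1/N)$;
- $Y(t_l)$ varies by $O(\rho_1)$ in $L^2$, so $E\partial_l\partial_{l'}f(\mathbf Y)$ varies by $\mathcal O(z^3\rho_1)$.

Summed over $l$ and $l'$, these cells contribute $\mathcal O(n^2z^3\int\rho_1^3\,d\mathbb Q)$. The at most three other cells contribute $\mathcal O(n^2z^2N^{-1/4-\alpha})$.

After these replacements $K_2$ has become $N^{-1}\mathcal D_2$, where $\mathcal D_2$ is affine in $\lambda$ and does not depend on $N$. Define $C_M$ as the integral of
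$$E(\mathcal D_2+\chi_4\mathcal D_4+\tfrac12\chi_3^2\mathcal D_3^2)f(\mathbf Y) \tag{2.17}$$
against (2.12) over $\max|\zeta_l|\le z$, summed over $j$. Its coefficients are $\mathcal O(N(nz)^6\int\rho_1^2\,d\mathbb Q)=\mathcal O(z^{10}N^{1-\alpha})$, as required. The present region contributes $C_M/N$ with the error (2.16), which is $\mathcal O(N^{-\alpha-1/20})$.

*Step 3: the region $\max|\zeta_l|>z$.* This region has $\mathbb Q$-probability $O(1/z)$ and is independent of the $t_l$. Since $\Delta\lesssim1$, its part with $N\mathfrak g\le n^{20}$ contributes $\mathcal O(z^{-1}n^{22}N^{-\alpha})$. From now on let $N\mathfrak g>n^{20}$. Put
$$\xi_l=\zeta_l(Nv_l)^{-1/2},\qquad\theta_i=\sum_{l\le j}\xi_l(1\{i\le k_l\}-k_l/N),\qquad\Lambda=\sum_{i=1}^N\theta_i^2 .$$
Then $\sum_{l\le j}\zeta_lY_N(t_l)=\sum\theta_i\epsilon_i$. The points $k_1,\dots,k_j$ cut $\{1,\dots,N\}$ into intervals of lengths $L_r\ge N\mathfrak g/2$, on which $\theta_i$ takes constant values $\vartheta_r$. Each $\xi_l$ is a difference of two of these values.

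Suppose that $\Lambda\le n^8$. Then all $|\theta_i|$ and $|\xi_l|$ are at most $Cn^4\rho$. We use (2.3) with $\omega=Cn^4\rho$ and $s=n^8$, and get $\Delta\lesssim n^{24}\rho^2$. By (2.13), the contribution is $\mathcal O(z^{-1}n^{26}N^{-\alpha})=\mathcal O(z^{-1/2}N^{-\alpha})$.

Suppose now that $\Lambda>n^8$. Replacing $k_l/N$ by $t_l$ changes each $\vartheta_r$ by $O(\Lambda^{1/2}/N)$. Hence $\sum_{l\le j}\zeta_lY(t_l)$ has variance at least $\Lambda/4$. The regression coefficients of the coordinates of $\mathbf Y$ on its standardized version are at most 1 in absolute value. Integrating by parts $J$ times in this normal variable gives
$$Ef(\mathbf Y)\lesssim(n^2\Lambda^{-1/2})^J\le CN^{-2}.$$

We claim that also $Ef(\mathbf Y_N)\lesssim N^{-2}$, provided that $L_rq(\vartheta_r)^2>n^7$ for some $r$. Take an interval $I$ of length $\lfloor L_rn^{-6}\rfloor$ in the middle of the $r$th interval. On $I$ we have $i_*\ge L_r/3$. So by (2.2), on $\mathcal E$,
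$$\sup_t\Big|\sum_{i\in I}c_i(t)\epsilon_i\Big|\le Cm^2n^{-3}.$$
Expand $\Psi$ in these increments to order $J$. The remainder is $\mathcal O(n^{-J})$, and Lemma 2.2(i) applies to the Taylor polynomial. This proves the claim.

The case left is $\Lambda>n^8$ with $L_rq(\vartheta_r)^2\le n^7$ for all $r$. By (2.6), some $|\vartheta_r|$ must then exceed $m^{-2}$. So for some $l\le j$ we are in the set
$$\mathcal B_l=\{|\xi_l|\ge m^{-3},\ \ \xi_l\in\mathcal R(n^4\rho),\ \ \theta_N\in\mathcal R(n^4\rho)\}.$$

*Step 4: the probability of $\mathcal B_l$.* Given the time points, $\xi_l$ has density at most $C(Nv_l)^{-p/2}|\xi|^{-1-p}$. By (2.8),
$$\mathbb Q(\mathcal B_l\mid t_1,\dots,t_d)\lesssim n^4\rho\,(Nv_l)^{-p/2}. \tag{2.18}$$
With (2.13) this gives $\mathbb Q(\mathcal B_l)\lesssim n^6N^{-\alpha-(p-1)/8}$. This suffices for $p>1$, and also for the assertion about the exceptional pair.

Let $p=1$ and $\beta<1$. Then $\int(Nv_l)^{-1}d\mathbb Q\le CN^{-\beta-(1-\beta)/4}$. By (2.18) and the Cauchy–Schwarz inequality, $\mathbb Q(\mathcal B_l)\lesssim n^5N^{-\alpha-(1-\beta)/8}$.

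Let $p=1$ and $\beta>1$. The norm of $v_l^{-1/2}$ in $L^{1+\beta}(\mathbb Q)$ is bounded, and the conjugate exponent is less than 2. So (2.18), (2.13) and Hölder's inequality give
$$\mathbb Q(\mathcal B_l,\ \mathfrak g<N^{-1/10})\lesssim n^6N^{-1-c'},\qquad c'=c'(\beta)>0 .$$

On $\{\mathfrak g\ge N^{-1/10}\}$ we also use the condition on $\theta_N$. Put $\rho_0=n^4N^{-9/20}$, so that $\xi_l$ and $\theta_N$ lie in $\mathcal R(\rho_0)$. Fix all variables except $t_l$ and $\zeta_l$. Then $\theta_N=x_0-\xi_lk_l/N$ with $x_0$ fixed, and on this set the joint density of $(t_l,\xi_l)$ is at most $C\rho_0\xi^{-2}$. By (2.8), the values $|\xi_l|>N^{1/2}$ contribute $\mathcal O(\rho_0^2N^{-1/2})$.

For $m^{-3}\le|\xi|\le N^{1/2}$, the numbers $x_0-\xi k/N$, $0\le k\le N$, form a progression of total length $|\xi|$ and step at most $\rho_0$. By (2.7), only $\mathcal O(\rho_0N)$ of them lie in $\mathcal R(\rho_0)$. Integrating over $t_l$, and then over $\xi_l$ with (2.8), gives $\mathcal O(\rho_0^3)=\mathcal O(n^{12}N^{-27/20})$.

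The powers of $n$ in Step 4 are absolute constants. So the lemma follows when $a_1$ is small enough. ∎

We return to the original errors. Let $d_N=ET_N-ET$ and
$$A_N(x)=N\big(P\{T_N-d_N\le x\}-H(x)\big).$$
In the next two lemmas Assumption 1.1 holds with $\nu$ sufficiently large.

**Lemma 2.5.** *$H$ has bounded derivatives of all orders. If $(p,\kappa)$ is not exceptional, there is $\delta=\delta(p,\kappa)>0$ such that:*

*(i) If $\beta<1$, then $\|A_N\|_\infty=O(N^{1-\beta-\delta})$.*

*(ii) If $\beta\ge1$, then $\|A_N-A_\infty\|_\infty=O(N^{-\delta})$. The limit $A_\infty$ is bounded and Hölder continuous, and it is affine in $(\lambda,\chi_4,\chi_3^2)$ with coefficients depending only on $p$ and $\kappa$.*

*For the exceptional pair, $\|A_N\|_\infty=O(N^\delta)$ for any prescribed $\delta>0$.*

*Proof.* Assume (2.1) for the moment, and let $|u|\le m^{D_1+1}$. On $\mathcal E$ we have $T_N=T_N^*+T^-+T^+$, where $T^-$ and $T^+$ are the integrals of $V(Y_N)v^{\beta-1}$ over $(0,\tau)$ and $(1-\tau,1)$. Both are $\mathcal O(\tau^\beta)$.

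In $T^-$, delete the $\epsilon_i$ with $i>k(\tau)$. On $\mathcal E$ this changes $T^-$ by $\mathcal O(\tau^{\beta+1/2})$. In $T_N^*$, delete the $\epsilon_i$ with $i\le k(\tau)+m$. On $\mathcal E$ this changes $T_N^*$ by
$$\mathcal O\Big(\int(\tau/v)^{1/2}d\pi\Big)=\mathcal O(\tau^{\alpha/2}).$$
The two modified variables are independent. Hence $\operatorname{cov}(T^-,e^{\mathrm iuT_N^*})\lesssim\tau^{3\alpha/2}$, and likewise for $T^+$. By Taylor's formula,
$$Ee^{\mathrm iu(T_N-ET_N)}=Ee^{\mathrm iu(T_N^*-ET_N^*)}+\mathcal O(N^{-9\alpha/8}).$$
The same argument applies to $T$ and $T^*$. For this, write $B(t)=\int_0^1(1\{w\le t\}-t)\,dW(w)$ with a Wiener process $W$, and use $L^2$ bounds in place of $\mathcal E$.

Let $\varphi_N$ and $\varphi$ be the characteristic functions of $T_N-d_N$ and $T$. We may assume $c\le\alpha/8$. Using Lemma 2.4 for both choices of $\Phi$, we get
$$\varphi_N(u)=\varphi(u)+N^{-1}\psi_M(u)+\mathcal O(N^{-\alpha-c}),\qquad|u|\le m^{D_1+1}, \tag{2.19}$$
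where
$$\psi_M(u)=e^{\mathrm iu(ET-ET^*)}\big\{C_M(e^{\mathrm iu\,\cdot})-\mathrm iu\,C_M(\mathrm{id})Ee^{\mathrm iuT^*}\big\}.$$
By the reduction to (2.1), both (2.19) and Lemma 2.3 with $R=0$ hold for the original errors.

Apply these two estimates to independent normal errors, for which $a$ can be arbitrarily small. They give $|\varphi(u)|\le CM^{-\alpha/2}$ for $m^{D_1}\le|u|\le m^{D_1+1}$. So $\varphi$ decays faster than every power, which proves the assertion about $H$.

We need a smoothing inequality. Let $F_r$ be finitely many distribution functions with finite means and characteristic functions $f_r$, and let $\sum w_r=0$. Then for $u_0>0$,
$$\Big\|\sum w_rF_r\Big\|_\infty\le C\int_{-u_0}^{u_0}\Big|\sum w_rf_r(u)\Big|\frac{du}{|u|}+\frac C{u_0}\sum|w_r|\int_{-u_0}^{u_0}|f_r(u)|\,du. \tag{2.20}$$
To prove it, convolve with the law of $W_0/u_0$, where $E|W_0|<\infty$ and the characteristic function of $W_0$ vanishes outside $[-1,1]$. Fourier inversion gives the first term, and (2.10) bounds the smoothing error by the second.

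Apply (2.20) to $A_N-A_M$ with $u_0=M^{6/5}$. By Lemma 2.3, the second term is $\mathcal O(M^{-1/5})$. In the first term, the range $|u|\le M^{-2}$ gives $\mathcal O(1/M)$ by first moments. For $M^{-2}\le|u|\le m^{D_1}$ we use (2.19), and $\psi_M$ cancels. For larger $|u|$ we use Lemma 2.3 and the decay of $\varphi$. Altogether,
$$\|A_N-A_M\|_\infty\lesssim M^{1-\alpha-c},\qquad M\le N\le2M .$$
Summing over dyadic blocks gives (i), the assertion about the exceptional pair, and the convergence in (ii).

By (2.10) and Lemma 2.3, the oscillation of $A_N$ over intervals of length $N^{-6/5}$ is $\mathcal O(N^{-1/5})$. Together with the rate of convergence, this shows that $A_\infty$ is Hölder continuous, with an exponent depending only on $p$ and $\kappa$.

Finally, consider four reference sequences: independent normal, Rademacher and centered exponential variables, and $\eta_i+\eta_{i-1}$ with normal $\eta_i$. Their vectors $(\lambda,\chi_4,\chi_3^2)$ are
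$$(0,0,0),\qquad(0,-2,0),\qquad(0,6,4),\qquad(1/4,0,0).$$
Any parameter vector is a unique affine combination of these, with weights $w_r$, say. Then $\psi_M=\sum w_r\psi_M^{(r)}$, so (2.19) and (2.20) give $\|A_N-\sum w_rA_N^{(r)}\|_\infty\to0$. Hence $A_\infty=\sum w_rA_\infty^{(r)}$. ∎

**Lemma 2.6.** *There is $\delta=\delta(p,\kappa)>0$ such that*
$$d_N=\begin{cases}N^{-1}\int_0^1\mathfrak m\,v^{\beta-2}dt+O(N^{-1-\delta}),&\beta>1,\\ 2\mathfrak m(0)N^{-1}\log N+O(N^{-1}),&\beta=1,\ p>1,\\ \mathfrak d\,N^{-\beta}+O(N^{-\beta-\delta}),&\beta<1.\end{cases}$$
*For the exceptional pair, $d_N=O(N^{-1+\delta})$ for any prescribed $\delta>0$.*

*Proof.* For the Hermite polynomials $\mathrm{He}_{2r}$,
$$E|\mathcal N|^p\mathrm{He}_{2r}(\mathcal N)=b(p)\,p(p-2)\cdots(p-2r+2). \tag{2.21}$$
This follows by differentiating $E|s^{1/2}\mathcal N|^p=b(p)s^{p/2}$ in $s$. For $y\ge m^2$, the integral of $\hat V(\zeta)(\mathrm i\zeta)^{2r}e^{-\zeta^2/2}$ over $|\zeta|\le y$ differs negligibly from (2.21).

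For a single time point, the operator in (2.17) is
$$\frac1v\Big\{\Big(-\frac{1-4v}4-(1-v)\lambda\Big)\partial^2+\frac{1-3v}{24}\chi_4\,\partial^4+\frac{1-4v}{72}\chi_3^2\,\partial^6\Big\}.$$
So Lemma 2.4 with $\Phi(x)=x$ gives
$$\int_\tau^{1-\tau}(E|Y_N|^p-b(p))v^{\beta-1}dt=\frac1N\int_\tau^{1-\tau}\mathfrak m\,v^{\beta-2}dt+\mathcal O(N^{-\alpha-c}). \tag{2.22}$$

For the two ends we first show that
$$E|N^{-1/2}S_N|^p=b(p)+\frac{\mathfrak m(0)+pb(p)/4}N+\mathcal O(N^{-3/2}+N^{-(1+p)/2}). \tag{2.23}$$
We may assume (2.1) and replace the left side by $\int\hat V(\zeta)E\cos(\zeta N^{-1/2}S_N)\,d\zeta$. For $|\zeta|\le m^2$ we use (2.4) with $d=1$, $K_2=-\lambda N^{-1}\partial^2$ and $K_r=N^{-r/2}(N\chi_r+\mathcal O(1))\partial^r/r!$. By (2.21), this gives the main terms with error $\mathcal O(N^{-3/2})$.

For $|\zeta|>m^2$, Lemma 2.2(i) makes the expectation negligible unless $\zeta N^{-1/2}\in\mathcal R(mN^{-1/2})$. By (2.6), the latter forces $|\zeta|N^{-1/2}>m^{-2}$. By (2.8), these $\zeta$ contribute $\mathcal O(N^{-(1+p)/2})$. This proves (2.23), and in particular $\|S_k\|_p\le Ck^{1/2}$.

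Let $\mathfrak r(y)=y^{-p/2}E|S_{\lfloor y\rfloor}|^p-b(p)$, a bounded function. By (2.23), $\mathfrak r(y)=O(y^{-1+Da})$ as $y\to\infty$. If $p>1$, then for some $c'>0$
$$\mathfrak r(y)=\frac1y\Big\{\mathfrak m(0)-\frac{pb(p)}2\Big(\langle y\rangle-\frac12\Big)\Big\}+O(y^{-1-c'}).$$

For $t<\tau$ and $y=(N+1)t$ we have $\|Y_N(t)-y^{-1/2}S_{\lfloor y\rfloor}\|_p\le C\tau^{1/2}$. By stationarity the right end behaves in the same way. So the two ends contribute to $d_N$
$$2(N+1)^{-\beta}\int_0^{(N+1)\tau}\mathfrak r(y)y^{\beta-1}dy+O(\tau^{\beta+1/2}). \tag{2.24}$$

We add (2.22) and (2.24), recalling that $\tau=N^{-3/4}$. If $\beta>1$, then (2.22) gives the main term and (2.24) is $O(N^{-1-\delta})$. If $\beta<1$, then (2.24) gives the main term and (2.22) is $O(N^{-\beta-\delta})$. If $\beta=1$ and $p>1$, the sum is
$$\frac{2\mathfrak m(0)}N\big\{\log(1/\tau)+\log(N\tau)\big\}+O(1/N).$$
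For the exceptional pair, both parts are $O(N^{-1+\delta})$. ∎

*Proof of Theorems 1.1 and 1.2.* We have
$$P\{T_N\le x\}=H(x)-d_NH'(x)+N^{-1}A_N(x-d_N)+O(d_N^2). \tag{2.25}$$
Lemmas 2.5 and 2.6 now give Theorem 1.2. Since $A_\infty$ is Hölder continuous, they also give the expansion in Theorem 1.1, with
$$G=A_\infty-H'\int_0^1\mathfrak m\,v^{\beta-2}dt .$$

It remains to prove (1.1). Let $m^{3p+1}\le y\le m^{3p+2}$. Under (2.1), $T_N\le Cm^{3p}$ on $\mathcal E$. Hence $E(T_N-y)_+=O(N^{-2})$ for the original errors, and $E(T-y)_+$ is negligible. Therefore
$$Nd_N=N\int_0^\infty\big(H(x)-P\{T_N\le x\}\big)dx=-\int_0^yG(x)\,dx+\mathcal O(N^{-\delta}).$$
As $N$ varies, these values of $y$ cover a half line. So (1.1) follows from Lemma 2.6. ∎

*Proof of Theorem 1.3.* The bound for $T_N$ follows from (2.25) and Lemmas 2.5 and 2.6.

For $\hat T_N$ we may assume $|\sigma_h^2-1|\le1/2$. Pass to the errors in (2.1), and let
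$$W_i=\epsilon_i^2+2\sum_{j=1}^h\mathfrak k_j\epsilon_i\epsilon_{i-j},\qquad U_i=-\frac p{2\sigma_h^2}(W_i-EW_i).$$
Outside an event of probability $O(N^{-2})$, we have $\hat\sigma^2=N^{-1}\sum_{i\le N}W_i+\mathcal O(1/N)$ and $R\lesssim N^{-1/2}$. Consequently
$$\sigma_h^p\hat T_N=T_N(1+R)+\mathcal O(1/N). \tag{2.26}$$

We show that the distribution functions of $T_N(1+R)$ and $T_N$ differ by $\mathcal O(1/N)$. By (2.20) and Lemma 2.3, it is enough to prove this bound for their characteristic functions at $|u|\le m^{D_1}$. Since $ER^2\lesssim1/N$, it suffices to show that
$$\sum_{i=1}^NEU_iF(\epsilon)\lesssim1,\qquad\text{where }F=\tilde Te^{\mathrm iu\tilde T},\quad\tilde T=\int_0^1V(Y_N)v^{\beta-1}dt. \tag{2.27}$$
By approximation we may take $V$ smooth, with $|V'|\lesssim1$ and $\int|V''|\lesssim1$.

Let $\Omega_i$ be the largest change in $\partial_jF$, $|j-i|\le m$, that can result from multiplying the coordinates $\epsilon_l$, $|l-i|\le2m$, by numbers in $[0,1]$. Setting the coordinates within distance $m$ of $i$ to zero makes $F$ independent of $U_i$. Setting those within distance $2m$ to zero makes $\partial_jF$ independent of $U_i\epsilon_j$. Hence
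$$EU_iF=\sum_{|j-i|\le m}E(U_i\epsilon_j)\,E\partial_jF+\mathcal O(E\Omega_i).$$
The sum $\sum_iEU_i\epsilon_j$ has the same value for all $m<j\le N-m$. By (2.2), $\sum_j\partial_jF=0$ and $\partial_jF\lesssim1$. So the main terms add up to $\mathcal O(1)$.

For the remainders, put $\bar c_i=\max_{|l-i|\le2m}|c_l|$. Then
$$E\Omega_i\lesssim\int_0^1\Big(\bar c_i^{\,2}+\bar c_i\int|V''(y)|\,P\{|Y_N(t)-y|\le5m^2\bar c_i\}\,dy\Big)v^{\beta-1}dt .$$
Only those $t$ with $0<k(t)<N$ contribute. For them the probability is $\mathcal O((Nv)^{-1/2})$, by (2.9) applied on the shorter side of $k(t)$. Now (2.2) gives $\sum_iE\Omega_i\lesssim1$, which proves (2.27).

Since $H'$ is bounded, (2.26) yields
$$P\{\hat T_N\le x\}=H(\sigma_h^px)+O(N^{-\alpha+\delta}).$$
Since $H''$ is bounded and $ET^2<\infty$, we have $H'(x)^2\le C(1-H(x))\le Cx^{-2}$ for $x>0$. Therefore $\sup_x|H(\sigma_h^px)-H(x)|\le C|\sigma_h^2-1|$. ∎
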